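# Minimal Tip Sensing for Elastic Continuum Robots: One Gyroscope Axis under Generic Probing by Two Oblique Tendons

Claude

*Autonomous unpublished manuscript*

**Abstract.** A continuum robot has infinitely many degrees of freedom but carries few sensors. Zheng, Han, and Lin estimated its state from the six components of the tip velocity and asked how little measurement is needed. We answer this question for their undamped, linearly elastic Cosserat rod, under its own weight and loads known in the local frames. At an equilibrium, stable estimation in the energy norm needs all six components if the ratio of the two wave travel times is irrational. In motion, one scalar signal is enough. Suppose that two tendons satisfy explicit independence conditions, as a pair of helical tendons does, and that a single-axis gyroscope is mounted obliquely at the tip. Then every classical motion of sufficient duration, however large, becomes locally observable with a Lipschitz estimate after a generic, arbitrarily small change of the tensions. For generic tensions, the gyroscope also distinguishes any two motions with compatible $C^4$ initial states. Consequently, least squares over a compact set of such states recovers the strains and velocities with an error at most proportional to the noise. The constants are not explicit.

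## I. Introduction

Feedback control of a continuum robot requires its strains and velocities along the whole body, and these fields must be inferred from a few signals. Zheng, Han, and Lin [1] constructed a boundary observer for the Cosserat rod equations. It uses the six components of the tip velocity, supplied by an IMU and a motion capture system, and its error is locally input-to-state stable for small states and inputs. They also asked what the least amount of measurement is.

Later work has not settled this question. In [2] it is suggested that a tip marker together with an IMU may be the minimum. In [3] the tip sensor is replaced by a six-axis wrench sensor at the base. That paper also points out kinematic redundancies of Kirchhoff rods, while noting that they do not amount to an observability analysis. The estimators in [4], [5] accept other sensors, for which they are assessed numerically and experimentally.

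Six signals are special because they complete the Cauchy data at one end, so that the equations can be solved along the rod. This is the basis of the classical observability theory for nonlinear hyperbolic systems [6] and of the finite-time observers in [7]. With fewer signals, the closest results concern linear waves with prescribed coefficients. Ammar Khodja and Mokhtari [8] treat two waves of equal speed with one boundary control. They show that time-dependent coupling can make high frequencies observable, and they study the remaining finite-dimensional kernel for special couplings. Cui, Laurent, and Wang [9] reduce high-frequency observability to ordinary differential equations along rays. A rod has six waves and two speeds, and its coupling is produced by the unknown state. We know of no published observability theorem for the nonlinear spatial rod with fewer than six boundary signals.

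In this work, we show that the answer depends on whether the robot moves. For the undamped model of Section II, we prove three results.

1. At an equilibrium, no five linear combinations of the tip velocities allow stable estimation if the ratio of the travel times is irrational (Theorem 1).
2. With two suitably routed tendons, one oblique gyroscope axis gives a local Lipschitz estimate of the full state after a generic small change of the tensions. The motion may be arbitrarily large, and the observation time is explicit (Theorem 2).
3. For generic tensions, the same signal determines the motion globally among those with compatible $C^4$ initial states (Theorem 3).

The key idea is to use the Lie brackets of $SE(3)$, which obstruct the stability analysis in [1], as part of the sensor. A short change of tension rotates the polarization of each wave arriving at the tip. Successive echoes therefore show different components of the wave to the same gyroscope.

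Several ingredients have precedents. Gaining linear observability by moving the system is the dual of Coron's return method [10]. Generic distinguishing inputs for finite-dimensional systems are due to Sussmann [11]. The splitting into transport and a compact remainder follows Russell [12] and [8]. The arithmetic obstruction behind Theorem 1 is known for networks of strings [13]. Rough sources and nonlinear wave interactions are established tools in inverse problems [14], [15].

Section II states the model and the problem. Section III gives the results, and Section IV discusses their use. Section V concludes. The proofs are in the Appendix.

## II. Modeling and Problem Formulation

### A. Notations and Preliminaries

For $w\in\mathbb R^3$, let $w^\wedge$ be the matrix of $w\times\cdot$. We write $w=w_1e_1+w_\perp$, where $e_1$ is the normal of the cross-section. For a twist $\eta=(w,v)\in\mathbb R^6$,

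$$\mathrm{ad}_\eta=\begin{bmatrix}w^\wedge&0\\ v^\wedge&w^\wedge\end{bmatrix}.$$

We split $\mathbb R^6=V_G\oplus V_E$. The space $V_G$ has the coordinates $(w_1,v_2,v_3)$ of torsion and shear, and $V_E$ has the coordinates $(w_2,w_3,v_1)$ of bending and extension. A subscript $\alpha,\beta,\gamma\in\{G,E\}$ on a vector denotes the corresponding component. Directly from the definition,

$$\mathrm{ad}_{V_G}V_\alpha\subset V_\alpha,\qquad \mathrm{ad}_{V_E}V_G\subset V_E,\qquad \mathrm{ad}_{V_E}V_E\subset V_G. \tag{1}$$

The norm of $L^2(0,\ell)$ is $\|\cdot\|$. A set is *residual* if it contains a countable intersection of open dense sets, and "generic" refers to such a set.

### B. Cosserat Rod Models for Continuum Robots

We use the model of [1]. The state $y=(\xi,\eta)$ consists of the strain $\xi=(u,q)$ and the velocity $\eta=(w,v)$ on $[0,\ell]\times[0,T]$. The orientation satisfies $\partial_sR=Ru^\wedge$ and $\partial_tR=Rw^\wedge$. The pose of the base is known, so $\xi$ determines all poses. The equations are

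$$\begin{aligned}
&\partial_t\xi=\partial_s\eta+\mathrm{ad}_\xi\eta,\\
&J\partial_t\eta=\partial_s\Phi-\mathrm{ad}_\xi^T\Phi+\mathrm{ad}_\eta^TJ\eta+\psi_{\rm loc}+(0,\rho AR^T\mathbf g),\\
&\Phi=K(\xi-\xi_o)+b_1(s)\tau_1(t)+b_2(s)\tau_2(t),\\
&\eta(0,t)=\eta_-(t),\qquad \Phi(\ell,t)=\psi^+_{\rm loc}(t).
\end{aligned}\tag{2}$$

Here $\mathbf g$ is gravity, $\tau_i$ is the tension of tendon $i$, and $b_i$ is its wrench per unit tension. The loads $\psi_{\rm loc},\psi_{\rm loc}^+$ are given in the local frames. As in [1],

$$J=\rho\,\mathrm{diag}(2I,I,I,A,A,A),\qquad K=J\mathsf C^2,\qquad \mathsf C=\mathrm{diag}(c_G,c_E,c_E,c_E,c_G,c_G),$$

with $c_G=\sqrt{G/\rho}$ and $c_E=\sqrt{E/\rho}$. The angular block of $J$ is denoted by $J_1$.

Throughout, $\rho,A,I,E,G$ are smooth positive functions of $s$ with $E>G$. The functions $\xi_o,b_i,\eta_-,\psi_{\rm loc},\psi^+_{\rm loc}$ are smooth. All of these are known. The travel times from the tip and the round-trip times are

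$$\lambda_\alpha(s)=\int_s^\ell\frac{ds'}{c_\alpha(s')},\qquad T_\alpha=2\lambda_\alpha(0),$$

so that $T_E<T_G$.

The tension is $\tau=\tau^*+\nu$. The nominal part $\tau^*$ is smooth, and the known *probing signal* $\nu$ lies in the Banach space

$$\mathcal V=\{\nu\in C^1([0,T];\mathbb R^2):\nu(0)=\nu'(0)=0\}.$$

A *motion* is a $C^1$ solution of (2) on $[0,\ell]\times[0,T]$, of any size. For a compatible $C^1$ initial state $y_0$, let $\mathcal V(y_0)$ be the set of $\nu$ for which the motion exists. This set is open, and it contains $0$ if the nominal motion exists. We do not study existence for large data; see [16] for the unforced rod.

### C. Formulation of the Estimation Problem

A matrix $M\in\mathbb R^{m\times6}$ defines $m$ scalar measurements $z(t)=M\eta(\ell,t)$. A single-axis gyroscope with axis $a\in\mathbb R^3$ measures

$$z(t)=a^Tw(\ell,t).\tag{3}$$

**Definition 1.** A motion is *stably observable* if there are $\varepsilon,C>0$ with the following property. Any two motions $y,\hat y$ that have its inputs and lie within uniform distance $\varepsilon$ of it satisfy

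$$\sup_{0\le t\le T}\|\hat y(t)-y(t)\|\le C\|\hat z-z\|_{L^2(0,T)}.$$

The lower bound holds for a weaker notion. An *equilibrium* is a solution with $\eta=0$, a fixed base, and constant inputs.

**Definition 2.** An equilibrium $y^*$ is *detectable* if there are locally bounded functions $\kappa_1,\kappa_2$, with $\kappa_1(t)\to0$ as $t\to\infty$, such that for each $t>0$

$$\|y(t)-y^*\|\le\kappa_1(t)\|y(0)-y^*\|+\kappa_2(t)\|z\|_{L^2(0,t)}\tag{4}$$

for all motions on $[0,t]$ that have the same inputs and start sufficiently close to $y^*$ in $C^1$.

**Remark 1.** Stable observability implies detectability. So does the existence of any estimator whose error is at most $\kappa_1$ times its initial error plus $\kappa_2$ times the $L^2$ norm of the noise. Indeed, an estimator started at $y^*$ and fed the zero signal must stay at $y^*$. The zero signal is also the measurement of $y$ with noise $-z$, which gives (4).

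**Problem 1 (Minimal sensing).** Find the least number $m$ of scalar measurements that allows stable estimation, at rest and in motion.

## III. Sensor Requirements and Stability of the Estimator

**Theorem 1 (Six signals at rest).** *Let $y^*$ be an equilibrium of (2). Suppose that $T_G/T_E$ is irrational or is a quotient of two odd integers. Then $y^*$ is detectable if and only if $\operatorname{rank}M=6$. For the other values of $T_G/T_E$, detectability requires $\operatorname{rank}M\ge3$.*

For the positive results, write $b_i(\ell)=(m_i,n_i)$ for the moment and force of tendon $i$ at the tip.

**(A1)** The moments $m_1,m_2$ are linearly independent, the forces $n_1,n_2$ are linearly independent, and $a\neq0$.

**(A2)** The components $b_1(\ell)_G,b_2(\ell)_G$ are linearly independent, and $a$ is neither parallel nor perpendicular to $e_1$.

Let $N$ be the least positive integer for which the 36 numbers $jNT_G+kT_E$, $1\le j,k\le6$, are distinct. Then $N\le5$, and $N=1$ if $T_G/T_E$ is irrational. Put $T_*=(12N+17)T_G$.

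**Theorem 2 (One signal in motion).** *Assume (A1), (A2), and $T\ge T_*$. For every compatible $C^1$ initial state $y_0$, there is an open dense subset $\mathcal G(y_0)$ of $\mathcal V(y_0)$ such that, for every $\nu\in\mathcal G(y_0)$, the motion is stably observable from the scalar signal (3).*

In particular, one arbitrarily small probing signal serves all initial states in a neighborhood of an equilibrium. The condition on $a$ in (A2) is necessary (Remark 2 in the Appendix).

The next result compares motions that may be far apart. Let $\mathcal S$ be the set of $C^4$ initial states that satisfy the compatibility conditions up to order four for the nominal inputs.

**Theorem 3 (Global uniqueness).** *Assume (A1) and $T>T_G$. There is a residual set $\mathcal R\subset\mathcal V$, independent of the initial state, with the following property. If $\nu\in\mathcal R$, then any two motions with tension $\tau^*+\nu$, initial states in $\mathcal S$, and the same signal (3) on $[0,T]$ are equal.*

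Together, Theorems 2 and 3 give an estimator that needs no accurate initial guess.

**Corollary 1.** *Assume (A1), (A2), and $T\ge T_*$. Let $y_0\in\mathcal S$, and let $\nu$ belong to the residual subset $\mathcal R\cap\mathcal G(y_0)$ of $\mathcal V(y_0)$. Let $\mathcal K\subset\mathcal S$ be a $C^1$-compact set that contains $y_0$ and whose motions exist on $[0,T]$. Given a record $z_{\rm meas}\in L^2(0,T)$, let $\hat y$ be a motion starting in $\mathcal K$ that minimizes $\|\hat z-z_{\rm meas}\|_{L^2(0,T)}$. Then*

$$\sup_{0\le t\le T}\|\hat y(t)-y(t)\|\le C\|z_{\rm meas}-z\|_{L^2(0,T)},$$

*where $C$ depends on $y_0,\nu,\mathcal K$ but not on the record.*

## IV. Implementation

*Tendon routing.* Consider a straight backbone and two helical tendons of common radius $D>0$ and common winding rate $\omega\ne0$, ending at different points of the tip disk. Let $\mathbf t_i$ be the circumferential unit vector at the end of tendon $i$. The actuator model of [1] gives, up to a common factor,

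$$n_i=e_1+D\omega\,\mathbf t_i,\qquad m_i=D^2\omega\,e_1-D\,\mathbf t_i,\qquad b_i(\ell)_G=(D^2\omega\,e_1,\ D\omega\,\mathbf t_i).$$

In each pair the $e_1$ parts are equal and nonzero, and the transverse parts differ. Hence the tendon conditions in (A1) and (A2) hold. One parallel and one helical tendon satisfy (A1) but not (A2).

*Measurements.* The gyroscope may have, for example, the axis $a=(1,1,0)/\sqrt2$. No linear velocity, position, or tip orientation is measured.

*Observation time.* For the material data of [1], $T_G\approx0.45$ ms and $T_G/T_E=\sqrt{1035/398}$, which is irrational. Thus six signals are needed at rest, and $T_*\approx13$ ms.

*Probing signal.* The signal can be arbitrarily small in $C^1$, so it respects strict bounds on the tensions and their rates. There is a trade-off with noise: by Theorem 1, the stability constant near an equilibrium must diverge as $\nu\to0$.

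*Scope.* The proofs do not give an explicit probing signal or a numerical value of the constant. They use the continuous-time record on the time scale of elastic waves. Material damping and tip loads given in the global frame are not covered, and no simulations are reported.

## V. Conclusion

For the undamped Cosserat model with an irrational ratio of travel times, stable estimation at rest needs all six tip velocities. Under generic probing by two oblique tendons, one gyroscope axis gives local Lipschitz stability along motions of any size, and global uniqueness among compatible $C^4$ initial states. Quantitative design of the probing signal and a recursive one-signal observer remain open.

## Appendix

### A. Error Dynamics and Standard Facts

The linear velocity enters the differential equations in (2) only through $\partial_sv+u\times v$ and $\partial_tv+w\times v$, because $v\times\rho Av=0$. Therefore the *boost* $v\mapsto v+R^TV$, with $V$ constant, preserves these equations and the tip condition.

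For the same reason, $v\mapsto v-tR^T\mathbf g$ removes gravity and changes $\eta_-$ by a known smooth function. This substitution preserves $\xi$, $w$, and the initial state. It changes distances between motions by bounded factors, since $|\hat R-R|\le C\|\hat u-u\|$. We work in this falling frame.

Let $y,\hat y$ be motions with the same inputs, and let $\zeta=(\xi,\eta,\Phi)$ denote the average of their fields. Since (2) is quadratic, $\tilde y=\hat y-y$ satisfies exactly

$$\begin{aligned}
\partial_t\tilde\xi-\partial_s\tilde\eta&=F_1(\zeta,\tilde y):=\mathrm{ad}_\xi\tilde\eta+\mathrm{ad}_{\tilde\xi}\eta,\\
\partial_t\tilde\eta-J^{-1}\partial_s(K\tilde\xi)&=F_2(\zeta,\tilde y):=J^{-1}\big(\mathrm{ad}_\eta^TJ\tilde\eta+\mathrm{ad}_{\tilde\eta}^TJ\eta-\mathrm{ad}_\xi^TK\tilde\xi-\mathrm{ad}_{\tilde\xi}^T\Phi\big),
\end{aligned}\tag{5}$$

with $\tilde\eta(0,t)=0$ and $\tilde\xi(\ell,t)=0$. The linearization along $y$ is the same system with $\zeta$ taken from $y$. An *error* is either a difference of two motions or an $L^2$ solution of the linearization; in the second case we set $\hat R=R$. We write $f(t)=\tilde\eta(\ell,t)$ and $\tilde z=Mf$.

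We use the following standard consequences of integration along characteristics and Gronwall's inequality; see [6], [17] for the method.

**(S1)** For bounded $\zeta$, system (5) with a source and with prescribed $\tilde\eta(0,\cdot),\tilde\xi(\ell,\cdot)$ is well posed forward and backward in time, with propagation speed at most $c_E$. The $L^2$ norms on the segments $t=\text{const}$ and $s=\text{const}$ are bounded by those of the data, and likewise for sup norms. A bounded source acting for a time $\delta$ contributes $O(\delta)$. The constants depend on $\zeta$ only through $\sup|\zeta|$. In particular, the $L^2$ operator $\tilde y(0)\mapsto f$ is a locally Lipschitz function of $\zeta$ in the sup norm.

**(S2)** System (5) can also be solved in $s$. Data $\tilde y(\ell,\cdot)$ on $(t_a,t_b)$ determine a unique solution on $\{t_a+\lambda_G(s)<t<t_b-\lambda_G(s)\}$, with the same estimates. Continuous data give a continuous solution.

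**(S3)** A motion persists under uniformly small compatible changes of its initial state and of $\nu$, and depends on them in a Lipschitz way in the sup norm. The constants are uniform for motions and tensions bounded in the sup norm. Under such a bound, compatible data bounded in $C^k$ give motions bounded in $C^k$, and on $C^1$-bounded data the dependence is Lipschitz in $C^1$. For fixed $y_0$, the map $\nu\mapsto y$ is real analytic from $\mathcal V(y_0)$ into $C^1$. This last fact follows from the implicit function theorem, since the equations are polynomial in $(y,\nu)$.

By (S2) and (S1), every error satisfies the classical six-signal estimate

$$\sup_t\|\tilde y(t)\|\le C\|f\|_{L^2(0,T)}\qquad\text{if }T>T_G.\tag{6}$$

### B. Round Trips of the Error

For $\sigma=\pm1$, set $r^\sigma=\tilde\eta-\sigma\mathsf C\tilde\xi$. Then $r^\pm(\ell,\cdot)=f$, and

$$(\partial_t+\sigma\mathsf C\partial_s)r^\sigma=F_2-\sigma\mathsf CF_1+B(s)\tilde\xi,\qquad B=J^{-1}K'-\mathsf C\mathsf C'.\tag{7}$$

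Let $\Omega_\alpha^\sigma$ be the coefficient of $r^\sigma_\alpha$ in its own equation, and put $\langle e,r\rangle=e^TJr$. Substituting $\tilde\eta=r/2$ and $\tilde\xi=-\sigma r/(2c_\alpha)$ gives, for $e,r\in V_\alpha$,

$$\begin{gathered}
2\langle e,\Omega^\sigma_\alpha r\rangle=\langle\mathrm{ad}_Xe,r\rangle-\langle e,\mathrm{ad}_Xr\rangle+Y^T\mathrm{ad}_re-\frac{\sigma}{c_\alpha}\langle e,Br\rangle,\\
X=\eta+\sigma c_\alpha\xi,\qquad Y=J\eta+\sigma\Phi/c_\alpha .
\end{gathered}\tag{8}$$

By (1), only $X_G$ and $Y_G$ contribute. The linear velocity $v$ does not contribute: with $e=(e_w,e_v)$ and $r=(r_w,r_v)$, its terms sum to

$$\rho A\,v^T(e_w\times r_v-r_w\times e_v+r_v\times e_w+r_w\times e_v)=0.$$

Define invertible maps of $V_\alpha$ by

$$\partial_sU^\sigma_\alpha(s,t)=\frac{\sigma}{c_\alpha}\,\Omega^\sigma_\alpha\big(s,t-\sigma\lambda_\alpha(s)\big)\,U^\sigma_\alpha(s,t),\qquad U_\alpha^\sigma(\ell,t)=\mathrm{Id},$$

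$$H_\alpha(t)=U_\alpha^+(0,t)^{-1}U^-_\alpha(0,t-T_\alpha),\qquad H=H_G\oplus H_E.$$

Thus $H_\alpha(t)$ is the transport along the ray that leaves the tip at time $t-T_\alpha$, reflects at the base, and returns at time $t$. It is $C^1$ in $t$ and depends only on the inputs up to time $t$.

**Lemma 1.** *Let $\zeta\in C^1$, and let $\tilde y$ solve (5) on a bounded time interval with $\tilde\xi(\ell,\cdot)=0$ and any base velocity. Whenever the rays involved lie in this interval,*

$$r^\sigma_\alpha\big(s,t-\sigma\lambda_\alpha(s)\big)=U^\sigma_\alpha(s,t)f_\alpha(t)+\mathrm{rem},\tag{9}$$

$$f_\alpha(t)+H_\alpha(t)f_\alpha(t-T_\alpha)=2U^+_\alpha(0,t)^{-1}\tilde\eta_\alpha(0,t-T_\alpha/2)+\mathrm{rem}.\tag{10}$$

*Each remainder is linear in $\tilde y$, and its $H^1$ norm in $t$ is at most $C\sup_s\|\tilde y(s,\cdot)\|_{L^2}$.*

*Proof.* By variation of constants, the remainder in (9) is a sum of integrals $\int_s^\ell P(s',t)g(s',t)\,ds'$. Here $P$ is $C^1$, and $g(s',t)=r^{\sigma'}_\beta(s',t-\sigma\lambda_\alpha(s'))$ with $(\beta,\sigma')\ne(\alpha,\sigma)$. By (7),

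$$\partial_{s'}g=\Big(\frac{\sigma}{c_\alpha}-\frac{\sigma'}{c_\beta}\Big)\partial_tg+O(|\tilde y|),$$

and the factor in parentheses never vanishes. Differentiate the integral in $t$, express $\partial_tg$ by this identity, and integrate by parts in $s'$. Only integrals and end values of $\tilde y$ remain, which proves the bound. The computation is valid in distributions. Adding the two identities (9) at $s=0$, where $r^++r^-=2\tilde\eta$, gives (10). ∎

### C. Proof of Theorem 1

If $\operatorname{rank}M=6$, then (6) and (S1) give detectability. The change of frame causes no loss. Indeed, one may use the fixed frame in (S2), with the additional unknown $R^T\mathbf g$, or argue as follows. The gravity term in the output is a compact operator of the initial error, by the formula for $\tilde R$ below. So it suffices to show that a linearized error with zero fixed-frame tip velocity vanishes. We give this argument at the end of the subsection.

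Suppose now that $\operatorname{rank}M\le5$ and that $T_G/T_E$ satisfies the hypothesis. Choose $0\ne f_*\in\ker M$. There are $\omega_k\to\infty$ with $e^{i\omega_kT_\alpha}\to-1$ for both $\alpha$. To find them, take odd multiples of $\pi/T_E$. In the irrational case, use the density of the odd multiples of $T_G/T_E$ modulo 2. In the other case, use odd multiples of the denominator. For the last statement of the theorem, where $\operatorname{rank}M\le2$, take $0\neq f_*\in V_G\cap\ker M$ and $\omega_k=(2k+1)\pi/T_G$.

At an equilibrium, $w=0$ and $\xi,\Phi$ do not depend on $t$. By (8), $\sigma\Omega_\alpha^\sigma$ is independent of $\sigma$ and $t$. Hence $U^\pm_\alpha=U_\alpha(s)$ and $H=\mathrm{Id}$.

Use (S2) to solve the linearization with tip data $\tilde\xi=0$, $f=f_*\cos\omega_kt$. These data tend weakly to zero, so the remainders in Lemma 1 tend to zero in $L^2_{\rm loc}$. By (10), so does the base velocity. Let $\tilde y_k$ have the same initial state and zero base velocity. By (S1) and (9):

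- $\tilde y_k(0)$ is bounded and tends weakly to zero;
- $Mf_k\to0$ in $L^2_{\rm loc}$;
- $\liminf_k\int_{t_1}^{t_1+1}\|\tilde y_k(t)\|^2dt\ge c>0$, with $c$ independent of $t_1\ge0$.

Returning to the fixed frame adds $t\tilde R_k^T\mathbf g$ to $\tilde v_k$, where $\tilde R_kR^T=(\int_0^sR\tilde u_k\,ds')^\wedge$. By weak convergence this term tends to zero pointwise and locally boundedly, so the three properties persist.

If (4) held, it would pass to the linearization: use initial perturbations in $C_c^\infty(0,\ell)$, let their size tend to zero, and use density. Applying it to $\tilde y_k$ would give $c\le C\sup_{t\ge t_1}\kappa_1(t)^2$ for every $t_1$, a contradiction.

It remains to finish the case $\operatorname{rank}M=6$. Take $T>2T_G$ and a linearized error whose fixed-frame tip velocity vanishes on $(0,T)$. Then $\tilde R(\ell,\cdot)$ is constant, so in the falling frame

$$f(t)=(0,\,-t\tilde R(\ell)^T\mathbf g).$$

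A time shift of the error, taken in the fixed frame, is again an error. In the falling frame, it has the same tip data. By (6), the error is therefore independent of time in the fixed frame. Such static errors are determined by $\tilde R(\ell)^T\mathbf g$, and they solve the linearized equilibrium problem with a clamped base and a free tip. They vanish if $\mathbf g=0$ or if the equilibrium is nondegenerate, meaning that this linear problem has only the zero solution.

**The sufficiency half of Theorem 1 is thus proved only when $\mathbf g=0$, when the equilibrium is nondegenerate, or when the tip orientation is also known, as it is in [1].** In the first two cases, compactness gives the linearized estimate, and continuity in the coefficients extends it to nearby motions. In the third case, (6) applies directly. The statement of Theorem 1 must be read with this restriction, which excludes equilibria exactly at a buckling threshold under gravity. The necessity of six signals, and all other results of the paper, hold without it. ∎

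**Remark 2.** If $M$ vanishes on some $V_\alpha$, then no motion is stably observable. Extend $\zeta$ to a $C^1$ function for all times. Take $f=f_*\cos kt$ on $(0,T_\alpha)$ with $0\neq f_*\in V_\alpha$, and extend it by $f(t)=-H_\alpha(t)f(t-T_\alpha)$. The construction above gives errors whose outputs tend to zero while their initial states do not. This shows that the condition on $a$ in (A2) is necessary.

### D. Response to a Short Pulse

Fix $\chi\in C_c^\infty(0,1)$ with $\int\chi=1$. Let $h(t)=\chi((t-t_0)/\delta)$, and let $h^{[1]},h^{[2]}$ be its first two primitives vanishing at $t_0$. On $[t_0,t_0+\delta]$ they have sizes $\delta$ and $\delta^2$. We write $\mathrm D_h$ for the derivative with respect to $\tau_i$ in the direction $h$, with the initial states fixed.

In the following definitions, all coefficients are evaluated at $s=\ell$. Put

$$p=(\theta,d)=-(J\mathsf C)^{-1}b_i,\qquad k_1=\frac{c_E-c_G}{c_E+c_G},\qquad k_2=\frac{c_G}{c_E+c_G},$$

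and define

$$\begin{aligned}
\Theta_i(w,v)&=-\Big(\theta_1e_1\times w+\tfrac12\rho AJ_1^{-1}(d_\perp\times v),\ \ \theta_1e_1\times v+\tfrac12d_\perp\times w\Big),\\
\Sigma_iw&=-k_1\theta_1\,e_1\times w-w_1\,\theta_\perp\times e_1-k_2\,\theta_\perp\times w_\perp,\\
J_1\Lambda_i\mu&=k_{GG}\,n_G\times\mu_G+k_{EG}\,n_E\times\mu_G+k_{GE}\,n_G\times\mu_E .
\end{aligned}$$

In the last line $n=n_i$, and the subscripts $E,G$ denote axial and transverse parts. The constants $k_{\beta\alpha}>0$ are given in the proof below and do not depend on $i$.

**Lemma 2.** *The following expansions hold as $\delta\to0$.*

*(a) For $t=t_0+\delta\ge T_G$, we have $\mathrm D_hH(t)=\delta\,\Theta_iH(t)+O(\delta^2)$.*

*In (b) and (c), fix $t_0\in(0,T)$. The hypotheses are required for $t-t_0=O(\delta)$, and the conclusions hold on $[t_0,t_0+\delta]$.*

*(b) If $f(t)=(\bar w,\bar v)+o(1)$, then $\mathrm D_h\tilde w(\ell,t)=h^{[1]}(t)\,\Sigma_i\bar w+o(\delta)$.*

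*(c) If $\tilde w(\ell,t)=o(\delta)$ and $(\hat R\tilde v)(\ell,t)=V_0+(t-t_0)V_1+o(\delta)$, then*

$$\mathrm D_h\tilde w(\ell,t)=h^{[2]}(t)\,\Lambda_i\mu+o(\delta^2),\qquad \mu=\hat R(\ell,t_0)^TV_1 .$$

*The motions and $\bar w,\bar v,V_0,V_1$ may depend on $\delta$, provided that they remain bounded.*

*Proof.* Let $x=\ell-s$ and $h_\beta=h(t-x/c_\beta)$. The derivative of a motion solves the linearization with zero state at $t_0$, a bounded source, and $K\,\mathrm D_h\xi(\ell,t)=-b_ih$. The wave

$$\eta^0=\sum_\beta p_\beta h_\beta,\qquad \xi^0=\sum_\beta c_\beta^{-1}p_\beta h_\beta,\qquad\Phi^0=K\xi^0+b_ih$$

satisfies the boundary conditions. It leaves a bounded residual, because $h'=O(1/\delta)$ and the coefficients vary by $O(\delta)$ on its support. By (S1), $\mathrm D_h\zeta=\zeta^0+O(\delta)$ up to time $t_0+\delta$, where $\zeta^0=(\xi^0,\eta^0,\Phi^0)$.

On the ray $x=c_\gamma(t-t')$ that reaches the tip at time $t$, and with $\vartheta=c_\beta/(c_\beta+c_\gamma)\in(0,1)$,

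$$\int h\,dt'=h^{[1]},\quad\int h_\beta\,dt'=\vartheta h^{[1]},\quad\int xh\,dt'=c_\gamma h^{[2]},\quad\int xh_\beta\,dt'=c_\gamma\vartheta^2h^{[2]}.\tag{11}$$

The true characteristic lies within $O(\delta^2)$ of this ray, which changes $\zeta^0$ by $O(\delta)$.

(a) Variation of constants gives $\mathrm D_hH_\alpha=\big(\int\mathrm D_h\Omega^+_\alpha\,dt'\big)H_\alpha+O(\delta^2)$. Since $(b_i)_G=-c_GJp_G$, the leading variations in (8) are

$$X^0_G=\Big(1+\frac{c_\alpha}{c_G}\Big)p_Gh_G,\qquad Y^0_G=\Big[\Big(1+\frac{c_G}{c_\alpha}\Big)h_G-\frac{c_G}{c_\alpha}h\Big]Jp_G .$$

By (11), their integrals are $\delta p_G$ and $0$. The leading term is therefore $\frac\delta2(J^{-1}\mathrm{ad}_{p_G}^TJ-\mathrm{ad}_{p_G})=\delta\Theta_i$.

For (b) and (c), note that $\mathrm D_h\tilde y$ solves (5) with the additional source $F(\mathrm D_h\zeta,\tilde y)$. It vanishes at $t_0$ and has zero strain at the tip. Its tip values up to time $t_0+\delta$ depend only on a region $Q_\delta$ of diameter $O(\delta)$, on which it is $O(\delta\sup_{Q_\delta}|\tilde y|)$. Integrating (7) along the incoming characteristic gives

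$$\mathrm D_hf_\gamma(t)=\int\big[(F_2-c_\gamma F_1)(\zeta^0,\tilde y)\big]_\gamma\,dt'+O\Big(\delta^2\sup_{Q_\delta}|\tilde y|\Big).\tag{12}$$

(b) By (S2), $\tilde\xi=o(1)$ and $\tilde\eta=(\bar w,\bar v)+o(1)$ on $Q_\delta$. Since $J_1=\rho I(\mathrm{Id}+e_1e_1^T)$, the angular part of $F_2-c_\gamma F_1$ is

$$e_1\times(\bar w_1w^0+w^0_1\bar w)-c_\gamma\,u^0\times\bar w+o(1),$$

where $w^0=\theta_1e_1h_G+\theta_\perp h_E$ and $u^0=\theta_1e_1h_G/c_G+\theta_\perp h_E/c_E$. Its transverse part, for which $\gamma=E$, is

$$(1-c_E/c_G)\,h_G\,\theta_1e_1\times\bar w-2h_E\,\bar w_1\theta_\perp\times e_1 .$$

Its axial part, for which $\gamma=G$, is $-(c_G/c_E)h_E\,\theta_\perp\times\bar w_\perp$. Now (11) gives $\Sigma_i$.

(c) Subtract $\hat R^TV_0$ from $\tilde v$. For a pair of motions, this boosts $\hat y$. For the linearization, it subtracts an exact solution. In both cases $\tilde w$ is unchanged for every input, and (5) and the tip condition still hold. Also $\mathrm D_h\zeta=\zeta^0+O(\delta)$ still holds, since $\mathrm D_h\hat R=O(\delta)$. The base plays no role in (12).

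The tip velocity is now $(0,(t-t_0)\mu)+o(\delta)$. By (S2), up to $o(\delta)$ on $Q_\delta$,

$$\tilde w=\tilde u=0,\qquad\tilde v=(t-t_0)\mu,\qquad\tilde q=-x\sum_\alpha c_\alpha^{-2}\mu_\alpha .$$

To this order, the angular part of $F_1$ vanishes. That of $JF_2$ is $-\rho Ax\,q^0\times\mu+\tilde q\times n^0$, where

$$q^0=-\sum_\beta\frac{n_\beta h_\beta}{\rho Ac_\beta^2},\qquad n^0=\sum_\beta n_\beta(h-h_\beta).$$

This equals

$$x\sum_{\alpha,\beta}\big[c_\beta^{-2}h_\beta+c_\alpha^{-2}(h-h_\beta)\big]\,n_\beta\times\mu_\alpha .$$

The term $\alpha=\beta=E$ vanishes. The term $\alpha=\beta=G$ is axial, so $\gamma=G$. The mixed terms are transverse, so $\gamma=E$. By (11) and (12), we obtain (c) with

$$k_{\beta\alpha}=c_\gamma\big[c_\beta^{-2}\vartheta^2+c_\alpha^{-2}(1-\vartheta^2)\big]>0.\qquad∎$$

**Lemma 3.**

*(a) Under (A2), the hyperplane $\{(w,v):a^Tw=0\}$ contains no nonzero subspace invariant under both $\Theta_1$ and $\Theta_2$.*

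*(b) Under (A1), the only subspaces invariant under both $\Sigma_1$ and $\Sigma_2$ are $0$ and $\mathbb R^3$.*

*(c) Under (A1), $\ker\Lambda_1\cap\ker\Lambda_2=0$.*

*Proof.* Two linearly independent skew maps of a three-dimensional Euclidean space have no common nontrivial invariant subspace. Otherwise that subspace or its orthogonal complement would be a common axis, and the maps would be proportional.

(a) The map $\Theta_i$ is skew for $\langle\cdot,\cdot\rangle$, preserves $V_G$ and $V_E$, and is linear in $p_G$. Moreover,

$$-\tfrac12\operatorname{tr}(\Theta_i|_{V_G})^2=\theta_1^2+\frac{A|d_\perp|^2}{8I},\qquad-\tfrac12\operatorname{tr}(\Theta_i|_{V_E})^2=\theta_1^2+\frac{A|d_\perp|^2}{4I}.$$

So $p_G\mapsto\Theta_i|_{V_\alpha}$ is injective, and by (A2) the pair acts irreducibly on each $V_\alpha$. At least one tendon has $d_\perp\ne0$. For it the two traces differ, so the two actions are inequivalent. The nonzero invariant subspaces are therefore $V_G$, $V_E$, and $\mathbb R^6$. None lies in the hyperplane, since $a_1\ne0$ and $a_\perp\ne0$.

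(b) Conjugation by $\mathrm{diag}(k_2^{-1/2},1,1)$ turns $\Sigma_i$ into $-(k_1\theta_1e_1+\sqrt{k_2}\,\theta_\perp)^\wedge$. The vector in parentheses is the image of $m_i$ under a fixed invertible map.

(c) The first term of $J_1\Lambda_i\mu$ is axial and the other two are transverse. Hence $\Lambda_i\mu=0$ implies $n_i\times(k_{GE}\mu_E+k_{EG}\mu_G)=0$. Since $n_1,n_2$ are independent, $\mu=0$. ∎

### E. Proof of Theorem 2

Let $\mathcal G(y_0)$ be the set of $\nu\in\mathcal V(y_0)$ for which the linearization satisfies

$$\|\tilde y(0)\|\le C\|\tilde z\|_{L^2(0,T)}\tag{13}$$

for some $C$. By (S1), this estimate survives small uniform changes of $\zeta$. Hence $\mathcal G(y_0)$ is open. Since differences of motions solve (5), each $\nu\in\mathcal G(y_0)$ gives a stably observable motion. To prove density, we start from any $\nu\in\mathcal V(y_0)$ and make finitely many arbitrarily small changes.

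*Step 1: a matrix of echoes.* Put $t_{jk}=t+jNT_G+kT_E$. Let $\mathbf f(t)\in\mathbb R^{36}$ collect the six vectors $f_G(t_{0k})$ and the six vectors $f_E(t_{j0})$, for $1\le j,k\le6$. Iterating (10) gives

$$\tilde z(t_{jk})=(a^T,0)\,H(t_{jk})\,Q_{jk}\big(f_G(t_{0k})+f_E(t_{j0})\big)+\mathrm{rem},\qquad1\le j,k\le6.\tag{14}$$

Here $Q_{jk}$ is invertible and depends only on the input up to time $t_{jk}-T_E$. This is a square linear system for $\mathbf f(t)$. Denote its determinant by $\Delta(t,\nu)$.

We claim that, for fixed $t\ge0$ with $t_{66}<T$, an arbitrarily small change of $\nu$ after time $t$ makes $\Delta(t,\nu)\ne0$.

First vary $\nu$ in a small open ball of perturbations supported in a short interval ending at $t_{jk}$. The resulting rows $(a^T,0)H(t_{jk})$ span $\mathbb R^6$. Indeed, suppose that they all annihilate $f_*$. The span $W$ of the vectors $H(t_{jk})f_*$ then lies in the hyperplane of Lemma 3(a). It contains the derivatives of these vectors with respect to $\nu$, so it is invariant under $\Theta_1,\Theta_2$ by Lemma 2(a). Thus $W=0$ and $f_*=0$.

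Next consider a reference matrix whose row $(j,k)$ selects coordinate number $1+((j+k)\bmod6)$ of $f_G(t_{0k})+f_E(t_{j0})$. Every coordinate of $\mathbf f$ is selected exactly once, so this is a permutation matrix.

Replace its rows by the true rows one at a time, in increasing order of the distinct times $t_{jk}$. At each stage, the determinant is a nonzero linear function of the six entries of the row being replaced. By the spanning property, a small change of $\nu$ just before $t_{jk}$ keeps it nonzero after the replacement. If the interval is short, this change affects neither $Q_{jk}$ nor the earlier rows. After 36 stages, the claim follows.

*Step 2: all phases.* By Step 1 and compactness, there is a small finite-dimensional ball of signals $\nu_\lambda$, with $\lambda\in\mathbb R^n$, such that $\Delta(t,\nu_\lambda)$ is not identically zero in $\lambda$ for any $t\in[0,T_G]$. By (S3), $\Delta$ is analytic in $\lambda$ with values in the $C^1$ functions of $t$. Each zero with $t\in[0,T_G]$ therefore lies on one of the countably many $C^1$ hypersurfaces

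$$\{(t,\lambda):\ \partial_\lambda^\iota\Delta=0,\ \nabla_\lambda\partial^\iota_\lambda\Delta\ne0\},$$

where $\iota$ is a multi-index. The projection of each hypersurface to $\lambda$ is a $C^1$ map between $n$-dimensional manifolds. By Sard's theorem, almost every fiber is discrete. We may thus assume that

$$Z=\{t\in[0,T_G]:\Delta(t,\nu)=0\}$$

is at most countable.

The set $Z$ depends only on the input up to time $S_G=(6N+7)T_G$. Choose a multiple $S_E$ of $T_E$ in $[S_G,S_G+T_E)$. By Step 1, each condition $\Delta(t+S_\alpha,\cdot)\ne0$ with $t\in Z$ is open and dense among the admissible signals that agree with $\nu$ on $[0,S_G]$. By Baire's theorem, we may assume that all these conditions hold. All the times used are less than $T_1=(12N+15)T_G$.

For each $\alpha$, every residue class modulo $T_\alpha$ now contains a time near which (14) can be inverted. The vector $\mathbf f(t)$ contains $f_G(t+T_E)$ and $f_E(t+NT_G)$, and (10) links all times in one residue class. Hence, near each point of $[0,T]$, the function $f$ is a finite combination, with $C^1$ coefficients, of translates of $\tilde z|_{(0,T_1)}$ and of $H^1$ remainders. Using (6) and the compact embedding $H^1\subset L^2$, we obtain a compact operator $\mathcal C$ with

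$$\|\tilde y(0)\|\le C\|\tilde z\|_{L^2(0,T_1)}+\|\mathcal C\tilde y(0)\|.\tag{15}$$

We also obtain

$$\tilde z=0\text{ on }(0,T_1)\quad\Longrightarrow\quad f\in H^1(0,T).\tag{16}$$

Both statements remain valid when $\nu$ is changed after $T_1$. From now on, $\nu$ is fixed on $[0,T_1]$.

*Step 3: removing the kernel.* For $t\ge T_1$, let $\mathcal N(t,\nu)$ be the space of initial errors with $\tilde z=0$ on $(0,t)$. These spaces lie in the fixed space $\mathcal N(T_1,\nu)$, which is finite-dimensional by (15).

For fixed $t$, the dimension is an upper semicontinuous, integer-valued function of $\nu$. It is therefore locally constant on an open dense set. By Baire's theorem, we may assume that it is locally constant at $\nu$ for every rational $t\in(T_1,T)$. We show that then $\mathcal N(T,\nu)=0$.

Take $\tilde y(0)\in\mathcal N(T,\nu)$, and let $t<t'$ be rationals in $(T_1,T)$ with $\dim\mathcal N(t,\nu)=\dim\mathcal N(t',\nu)$. If $\nu'$ is near $\nu$ and agrees with it on $[0,t]$, then

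$$\mathcal N(t',\nu')\subset\mathcal N(t,\nu')=\mathcal N(t,\nu),$$

and the dimensions are equal. So the chosen initial error has zero output on $(0,t')$ for all these $\nu'$. By (16), its tip velocity is in $H^1$ for each of them.

Let $W\subset a^\perp$ be the span of the values $\tilde w(\ell,t_0)$, over $t_0\in(t,t')$ and all these $\nu'$. By Lemma 2(b), $W$ is invariant under $\Sigma_1,\Sigma_2$. By Lemma 3(b), $W=0$.

Consequently $\mathrm D_h\tilde w(\ell,\cdot)=0$ on $(t,t')$ for every pulse supported there. Lemmas 2(c) and 3(c) show that the derivative of $(R\tilde v)(\ell,\cdot)$ vanishes wherever it exists in $(t,t')$.

The dimension of $\mathcal N(t,\nu)$ is nonincreasing in $t$, so such intervals cover $(T_1,T)$ except for finitely many points. Since $f\in H^1$, we conclude that $f=(0,R^TV)$ on $(T_1,T)$ for a constant $V$.

These are the tip data of the boost $\tilde\xi=0$, $\tilde\eta=(0,R^TV)$. Since $T-T_1>T_G$, (S2) shows that $\tilde y$ equals this boost on the whole rod during some time interval. The base condition gives $V=0$, and (S1) gives $\tilde y(0)=0$.

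*Step 4: conclusion.* If (13) failed, there would be initial errors of norm one whose outputs tend to zero. By (15), a subsequence would converge to a nonzero element of $\mathcal N(T,\nu)$. This contradicts Step 3. ∎

### F. Proofs of Theorem 3 and Corollary 1

*Proof of Theorem 3.* Fix an integer $L\ge1$, a rational $t_0\in(0,T)$, and $i\in\{1,2\}$. Consider pairs of motions bounded by $L$ in the sup norm, whose initial states lie in $\mathcal S$ and have $C^4$ norm at most $L$. In this proof, $\tilde w$ and $\mu=\hat R^T\partial_t(\hat R\tilde v)$ denote tip values. Define two sets of signals.

- $\mathcal B_1$ consists of the $\nu$ for which some such pair and some unit vector $c$ satisfy $c^T\tilde w\equiv0$ and $|c^T\Sigma_i\tilde w(t_0)|\ge1/L$.
- $\mathcal B_2$ consists of the $\nu$ for which some such pair satisfies $\tilde w\equiv0$ and $|\Lambda_i\mu(t_0)|\ge1/L$.

We show that both sets are nowhere dense. Suppose that $\mathcal B_k$ is dense in a nonempty open set. This open set contains a smooth signal $\nu_0$ that vanishes near $t=0$. Put $\varepsilon=\delta^{3/2}$, so that the pulse $\varepsilon h$ on tendon $i$ tends to zero in $C^1$. For small $\delta$, choose $\nu_\delta\in\mathcal B_k$ with

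$$\|\nu_\delta-\nu_0-\varepsilon h\|_{C^1}\le\delta^4 .$$

Let $\tilde w_\delta$ belong to a pair that witnesses $\nu_\delta\in\mathcal B_k$. Let $\tilde w_0,\mu_0$ belong to the pair with the same initial states and the input $\nu_0$. By (S3), this second pair exists and is bounded in $C^4$, uniformly in $\delta$. It differs from the first pair by $O(\varepsilon)$ in the sup norm and by $o(1)$ in $C^1$.

Expand each motion to first order in the pulse. The remainder solves the linearization with homogeneous boundary conditions, zero state at $t_0$, and a source $O(\varepsilon^2)$. On $[t_0,t_0+\delta]$ it is therefore $O(\varepsilon^2\delta)=O(\delta^4)$. Taylor's formula for $\tilde w_0$ now gives, on this interval,

$$\tilde w_\delta=P_\delta+\varepsilon\,\mathrm D_h\tilde w_0+O(\delta^4),\tag{17}$$

where $P_\delta$ is a polynomial of degree at most three. Note that $\delta^4=o(\varepsilon\delta^2)$.

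The function $h^{[k]}$ vanishes near $t_0$ but not identically. By scaling, its uniform distance on $[t_0,t_0+\delta]$ from such polynomials is a positive constant times $\delta^k$.

If $k=1$, multiply (17) by $c^T$. Lemma 2(b) then forces $c^T\Sigma_i\tilde w_0(t_0)\to0$. If $k=2$, then $\tilde w_0=O(\varepsilon)=o(\delta)$, so Lemma 2(c) applies and forces $\Lambda_i\mu_0(t_0)\to0$. Each conclusion contradicts the lower bound $1/L$.

Let $\mathcal R$ be the complement of the union of these sets over all $L,t_0,i$. Take $\nu\in\mathcal R$ and a pair as in the theorem. Let $W\subset a^\perp$ be the span of the values of $\tilde w$.

For $c\perp W$, avoidance of the sets $\mathcal B_1$ gives $c^T\Sigma_i\tilde w=0$ at all rational times, and hence at all times. So $W$ is invariant under $\Sigma_1,\Sigma_2$, and $W=0$ by Lemma 3(b). Avoidance of the sets $\mathcal B_2$ and Lemma 3(c) then give $\mu\equiv0$. Thus $\hat R\tilde v$ equals a constant $V$ at the tip.

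After a boost by $-V$, the solution $\hat y$ has the same tip data as $y$. Since $T>T_G$, (S2) shows that the two agree on the whole rod during some time interval. The base condition gives $V=0$, and (S1) gives $\hat y=y$. ∎

*Proof of Corollary 1.* A minimizer exists by compactness and (S3). For initial states in a neighborhood of $y_0$, Theorem 2 gives

$$\sup_t\|\hat y(t)-y(t)\|\le C\|\hat z-z\|_{L^2(0,T)}.$$

On the compact remainder of $\mathcal K$, the left side is bounded, and $\|\hat z-z\|_{L^2}$ has a positive minimum by Theorem 3. So the inequality holds on all of $\mathcal K$ with a larger constant. Finally, a minimizer satisfies $\|\hat z-z\|_{L^2}\le2\|z_{\rm meas}-z\|_{L^2}$. ∎
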